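\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\Si}{\Sigma}
\newcommand{\bP}{\bar\Phi}
\newcommand{\cW}{\mathcal W}

\begin{document}
\title[Testing mean vectors at vanishing levels]{On testing the equality of
high dimensional mean vectors at vanishing significance levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu, Bai, Wang and Wang proved a central limit theorem for a statistic that
compares several high dimensional means with unequal covariance matrices. We
strengthen it to an approximation of tail probabilities with vanishing relative
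error, uniformly in the dimension, the number of groups, the means and the
covariance matrices. Only the tails of one-dimensional projections are
restricted. If $n$ is the smallest sample size, then $q>2$ moments suffice for
levels $\alpha\gg n^{1-q/2}(\log n)^{-q/2}$, and Weibull tails of order
$\tau\le1/2$ suffice for $\log(1/\alpha)=o(n^{\tau/(2-\tau)})$. Both ranges are
optimal. Within them we find exactly when the normal tail is accurate, and we
construct a test of size $\alpha(1+o(1))$ for arbitrary covariance matrices.
\end{abstract}
\maketitle

\section{Introduction}

Tests for high dimensional means are seldom carried out one at a time. A study
of several treatments may examine thousands of gene sets, and after a correction
for multiplicity each test is run at a level close to zero. Convergence in
distribution cannot justify such a test. What matters is the \emph{ratio} of the
true tail probability to its approximation. This article determines how far into
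the tail that ratio stays close to one.

Consider $k\ge2$ independent samples. The $i$-th consists of i.i.d.\ vectors
$X_{i1},\dots,X_{in_i}$ in $\mathbb R^p$ with mean $\mu_i$ and covariance matrix
$\Si_i$, and has sample mean $\bar X_i$ and unbiased sample covariance matrix
$S_i$. Throughout, $n=\min_in_i\ge2$. For the hypothesis
$H_0:\mu_1=\cdots=\mu_k$, Hu, Bai, Wang and Wang \cite{HBWW} extended the
two-sample statistics of Bai and Saranadasa \cite{BS} and Chen and Qin \cite{CQ}
to
\[
T=\sum_{i<l}\|\bar X_i-\bar X_l\|^2-(k-1)\sum_{i}n_i^{-1}\tr S_i .
\]
Its mean is $\sum_{i<l}\|\mu_i-\mu_l\|^2$. With $\nu_i=k\mu_i-\sum_l\mu_l$, its
variance is
\[
\si^2=\sum_i\frac{2(k-1)^2\tr\Si_i^2}{n_i(n_i-1)}
+\sum_{i<l}\frac{4\tr(\Si_i\Si_l)}{n_in_l}+\sum_i\frac{4\nu_i'\Si_i\nu_i}{n_i},
\]
which we assume positive. Theorem 1.1 of \cite{HBWW} states that
\begin{equation}\label{clt}
W=(T-ET)/\si\stackrel d\to N(0,1)
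\end{equation}
for fixed $k$. It assumes a linear model with pseudo-independent components,
proportional sample sizes, local alternatives, and a trace condition which
includes $\tr\Si_i^4=o(\tr^2\Si_i^2)$.

Later work relaxed these assumptions by using Gaussian quadratic forms in place
of the normal law. For $k=2$, Wang and Xu \cite{WX} found all null limits under a
fourth moment condition and arbitrary covariance matrices, and gave a
randomization test that is asymptotically valid at a fixed level. Lou, Zhang and
Wu \cite{LZW} treated a related statistic with growing $k$, a common covariance
matrix and $2+\delta$ moments. These results control absolute errors.

We assume one of two conditions. Each is imposed on
$\eta=v'(X_{i1}-\mu_i)$ for all $i$ and all $v$ with $v'\Si_iv=1$:
\begin{itemize}
\item[(E):] $E\exp\{(|\eta|/K)^\tau\}\le2$, where $0<\tau\le1/2$;
\item[(M):] $E|\eta|^q\le K^q$, where $q>2$.
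\end{itemize}
Sub-Gaussian, sub-exponential and log-concave populations satisfy (E) with
$\tau=1/2$. No independence between coordinates is needed. The numbers
$K,\tau,q$ are fixed, and positive constants $c,C$ depend only on them. Everything
else, including $k$ and $p$, may vary freely with $n$.

Let $Y_i\sim N(\mu_i,\Si_i/n_i)$ be independent, and define
\[
Q=\sum_{i<l}\|Y_i-Y_l\|^2,\quad G=\frac{Q-EQ}{\si},\quad
\pi(x)=P(G>x),\quad \ell(x)=1-\log\pi(x).
\]
Our main result holds under $H_0$ and under every alternative.

\begin{theorem}\label{th1}
Let $\pi=\pi(x)\le1/2$ and $\ell=\ell(x)$.

{\rm(i)} Under {\rm(E)}, if $\ell\le c\,n^{\tau/(2-\tau)}$, then
\[
\left|\frac{P(W>x)}{P(G>x)}-1\right|\le C\left(\frac{\ell^3}{n}\right)^{1/8}.
\]

{\rm(ii)} Under {\rm(M)}, if $J=n^{1-q/2}\ell^{-q/2}/\pi\le1$, then
\[
\left|\frac{P(W>x)}{P(G>x)}-1\right|\le C(n^{-c}+J).
\]
\end{theorem}

Call a sequence of levels $\alpha_n\in(0,1/4]$ \emph{admissible} if, as
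$n\to\infty$,
\begin{equation}\label{adm}
\begin{cases}
\log(1/\alpha_n)=o(n^{\tau/(2-\tau)})&\text{under (E)},\\
\alpha_n\,n^{q/2-1}(\log n)^{q/2}\to\infty&\text{under (M)}.
\end{cases}
\end{equation}
For such levels Theorem \ref{th1} gives
\begin{equation}\label{ratio}
\sup_{x:\ \alpha_n\le\pi(x)\le1/2}\left|\frac{P(W>x)}{P(G>x)}-1\right|\to0 .
\end{equation}
Indeed, under (M) either $\pi\ge n^{(2-q)/4}$ or $\ell\ge c\log n$, and $J\to0$ in
both cases. Theorem \ref{th4} below shows that \eqref{adm} cannot be weakened.

Next we ask when $G$ may be replaced by a standard normal variable. Write
$\bP=1-\Phi$ for the normal tail, and put
\[
\gamma=\frac1{\si^3}\bigg\{k^3\sum_i\frac{\tr\Si_i^3}{n_i^3}
+\sum_{i<l}\Big\|\frac{\Si_i\nu_i}{n_i}-\frac{\Si_l\nu_l}{n_l}\Big\|^2\bigg\}.
\]

\begin{theorem}\label{th2}
Assume {\rm(E)} or {\rm(M)}. Let $x_n\to\infty$ with $\bP(x_n)$ admissible. Then
\[
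\sup_{0\le x\le x_n}\left|\frac{P(W>x)}{\bP(x)}-1\right|\to0
\quad\text{if and only if}\quad \gamma x_n^3\to0 .
\]
In that case the same convergence holds for $-W$.
\end{theorem}

\begin{remark}
Theorem \ref{th2} contains \eqref{clt}. The model of \cite{HBWW}, with its fourth
moments bounded in $n$, satisfies {\rm(M)} with $q=4$. By \eqref{kappa} below,
its trace condition gives $\gamma\to0$, and it suffices to let $x_n\to\infty$
slowly. Proportional sample sizes and local alternatives are not needed. As an
example, under $H_0$ with $n_i=n$ and $\Si_i=I_p$ the criterion reads
$x_n=o((kp)^{1/6})$.
\end{remark}

Since the law of $G$ is unknown, a test needs an estimated critical value. We
flip the signs of paired differences, as Wang and Xu \cite{WX} do, and then take
a median over blocks, a device that goes back to \cite{NY}. Let $m$ be the
smallest odd integer with $m\ge\log(1/\alpha_n)$, and $N=\lfloor n/(2m)\rfloor$.
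For $j\le mN$ define
\[
D_{ij}=(X_{i,2j}-X_{i,2j-1})/\sqrt{2n_i},\qquad U_j=(D_{ij}-D_{lj})_{i<l},
\]
the latter being one long vector. Split $\{1,\dots,mN\}$ into consecutive blocks
$I_1,\dots,I_m$ of size $N$. With independent uniform signs $e_j$, put
\[
T_s^*=\frac1{N-1}\sum_{j\ne h\in I_s}e_je_hU_j'U_h,\qquad
\hat c_s=\min\{t:P(T_s^*>t\mid\text{data})\le\alpha_n\}.
\]
Let $\hat c$ be the median of $\hat c_1,\dots,\hat c_m$. It is unaffected by the
means. We reject $H_0$ when $T>\hat c$.

\begin{theorem}\label{th3}
Assume {\rm(E)} or {\rm(M)}, and let $\alpha_n$ be admissible. Under $H_0$,
\[
P(T>\hat c)/\alpha_n\to1 .
\]
\end{theorem}

Thus, under (E) with $\tau=1/2$, a Bonferroni correction over
$\exp\{o(n^{1/3})\}$ such tests is asymptotically valid, whatever the dimensions
and covariance matrices.

\section{Other approximations and examples}

For statistics of this type, Kolmogorov bounds of order $n^{-1/14}$ under third
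moments and without spectral conditions appear in \cite{LZW,HLDG}. Sharp
rank-dependent rates for a fixed degenerate kernel were recently found in
\cite{LLSSX}. An absolute error $\delta_n$ justifies only levels
$\alpha_n\gg\delta_n$. Even $\delta_n=1/n$ would not give the range
$\alpha_n\gg1/(n\log^2n)$ that \eqref{ratio} reaches with four moments.

Relative errors for scalar sums are the subject of the classical theory of
Cram\'er, Linnik and Nagaev \cite{IL,Na}. The ranges in \eqref{adm} are the ones
known from that theory, so Theorem \ref{th1} says that the dimension costs
nothing. Norms of sums were treated for a fixed law in a Banach space in
\cite{BR}, and in fixed dimension in \cite{FLS}. The closest high dimensional
result known to us is that of Fang and Koike \cite{FK}, on normal approximation
of quadratic forms in independent sub-Gaussian \emph{scalar} variables. In that
setting their rate is better than ours and their range can be wider. Our results
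allow dependent coordinates, heavy tails, non-normal limits and estimated
critical values. Moderate deviations for high dimensional $U$-statistics are also
studied in the preprint \cite{CU}, with which we have not made a detailed
comparison.

We do not claim that the rates in Theorem \ref{th1} are optimal. The ranges are
optimal, already under $H_0$ with identity covariance matrices.

\begin{theorem}\label{th4}
Fix $k$, and fix $\tau$ or $q$. Suppose that $\alpha_n$ is not admissible. Then,
along a subsequence, there are populations with $\mu_i=0$, $\Si_i=I_p$, $n_i=n$
satisfying {\rm(E)}, respectively {\rm(M)}, with a fixed $K$, and points
$x\to\infty$ with $\gamma x^3\to0$, such that
\[
\min\{\pi(x),\bP(x)\}\ge\alpha_n,\qquad P(W>x)\ge2\max\{\pi(x),\bP(x)\}.
\]
\end{theorem}

\begin{proof}
Let the $kn$ observations be independent copies $R_ag_a$ of $Rg$, where
$g\sim N(0,I_p)$ is independent of $R$. Here $R=d>1$ with probability $\varpi$,
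and otherwise $R$ takes the positive value that makes $ER^2=1$. We will have
$\varpi d^2\to0$, so $R^2\ge1/2$.

Fix $n$ and let $p\to\infty$. The variables $g_a'g_b/\sqrt p$, $a<b$, converge
jointly to independent standard normals. Hence $W$ converges in law to $SZ$, where
$Z\sim N(0,1)$ is independent of $S^2=\sum_{a<b}\omega_{ab}R_a^2R_b^2$. The
weights are nonnegative and sum to one, and by symmetry
$\sum_{b\ne a}\omega_{ab}=2/(kn)$. Thus $S^2\ge d^2/(kn)$ as soon as some $R_a$
equals $d$. Also $\gamma\to0$, and $G$ converges to a centered normal law with
variance in $[1-1/n,1]$; see \eqref{split}. The tail of that law is equivalent to
$\bP(x)$ when $x^2=o(n)$. As $p$ may be chosen last, it suffices to find such an
$x$ with $\bP(x)\ge2\alpha_n$ and $P(SZ>x)\ge3\bP(x)$.

For (E), we have $\log(1/\alpha_n)\ge\delta n^{\tau/(2-\tau)}$ along a
subsequence, for some $\delta>0$. Take $x^2=\delta n^{\tau/(2-\tau)}$,
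$d=2\sqrt{kn}$ and $\varpi=e^{-x^2/4}$. A unit projection satisfies
$P(|\eta|>t)\le2e^{-t^2/2}+2e^{-x^2/4-t^2/(8kn)}$, and
\[
\frac{x^2}4+\frac{t^2}{8kn}\ge
\Big(\frac{x^2}4\Big)^{1-\tau/2}\Big(\frac{t^2}{8kn}\Big)^{\tau/2}
=c(\delta,k,\tau)\,t^\tau .
\]
So (E) holds with a fixed $K$, while $P(SZ>x)\ge\varpi\bP(x/2)\gg\bP(x)$.

For (M), put $a_n=n^{1-q/2}(\log n)^{-q/2}$. Along a subsequence
$\alpha_n\le Ma_n$ for some $M$. Take $\bP(x)=2Ma_n$, $d=x\sqrt{kn}$ and
$\varpi=M'd^{-q}$. Then $x^2\sim(q-2)\log n$ and $ER^q\le1+M'$, so (M) holds.
Finally, $P(SZ>x)\ge\frac12n\varpi\bP(1)\ge3\bP(x)$ for a large constant $M'$.
\end{proof}

\section{Technical details}

We use Lindeberg's replacement method, which was applied to relative errors in
\cite{BR}. The dimension disappears because two effects cancel. If $\la$ is the
largest eigenvalue of the quadratic form $W$, then at depth $\ell$ in the tail
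its gradient has length $O(1+\la\sqrt\ell)$, while the hazard rate of $G$ is
$O(\sqrt\ell/(1+\la\sqrt\ell))$.

The following known facts will be used. Their constants do not depend on the
dimension.
\begin{itemize}
\item[(F1)] If $Y$ is a convex function of a standard normal vector, then
$y\mapsto\Phi^{-1}(P(Y\le y))$ is concave (Ehrhard \cite{Eh}).
\item[(F2)] A centered polynomial $Y$ of degree at most two in normal variables,
with variance $s^2>0$, satisfies $P(|Y-y|\le ts)\le C\sqrt t$ \cite{CW}. Also
$\|Y\|_{L^h}\le hs$ for $h\ge2$, by hypercontractivity.
\item[(F3)] For independent centered $\eta_j$ satisfying (E), and $h\ge2$,
$\|\sum c_j\eta_j\|_{L^h}\le C\{(h\sum c_j^2)^{1/2}+h^{1/\tau}\max|c_j|\}$
\cite{KC}.
\item[(F4)] Let $S=\sum v_a$ be a sum of independent centered vectors with
$\|ESS'\|\le\la^2$. For $q>2$ and $t>0$,
$P(\|S\|\ge2E\|S\|+t)\le e^{-t^2/(3\la^2)}+Ct^{-q}\sum E\|v_a\|^q$ \cite{EL}.
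\item[(F5)] If $u$ is a linear image of independent uniform signs and standard
normals, with covariance matrix $\Xi$, then
$P(\|u\|>\sqrt{\tr\Xi}+\sqrt{2t\|\Xi\|})\le e^{-t}$ \cite{HKZ}.
\item[(F6)] For martingale differences $d_a$ in a Euclidean space and $1<s\le2$,
Burkholder's inequality gives $E\|\sum d_a\|^s\le C_s\sum E\|d_a\|^s$.
\end{itemize}

Call a random vector \emph{regular} if it is centered, has identity covariance,
and its unit projections satisfy the assumed condition (E) or (M). After
enlarging $K$, standard normal vectors are regular. Index all observations by
$a$, and write an observation of group $i$ as $\mu_i+\Gamma_iz_a$, where
$\Gamma_i\Gamma_i'=\Si_i$, $\Gamma_i$ has full column rank, and $z_a$ is regular.
Then
\[
W=\cW(z),\qquad \cW(y)=\beta'y+\tfrac12y'Ay,\qquad
\|\beta\|^2+\tfrac12\|A\|_F^2=1 .
\]
Here, for $a$ in group $i$ and $b\ne a$ in group $l$,
\[
\beta_a=\frac{2\Gamma_i'\nu_i}{n_i\si},\quad A_{aa}=0,\quad
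A_{ab}=\frac{2w_{il}}\si\Gamma_i'\Gamma_l,
\]
with $w_{ii}=(k-1)/\{n_i(n_i-1)\}$ and $w_{il}=-1/(n_in_l)$ for $i\ne l$.

For normal data the sample means and covariance matrices are independent. Hence,
for a standard normal vector $g$,
\begin{equation}\label{split}
\cW(g)\stackrel d=G+G_1,\qquad
\Var G_1=\frac{2(k-1)^2}{\si^2}\sum_i\frac{\tr\Si_i^2}{n_i^2(n_i-1)}\le\frac1n,
\end{equation}
where $G_1$ is a centered Gaussian quadratic form independent of $G$.

Let $\Omega$ have blocks
$\Omega_{il}=(k\delta_{il}-1)\Gamma_i'\Gamma_l/\sqrt{n_in_l}$, so that
$0\preceq\Omega\preceq\frac k{k-1}\operatorname{diag}(\Omega_{ii})$. Separating
group means from contrasts shows that $A$ is orthogonally equivalent to the
direct sum of $2\Omega/\si$ and copies of $-2\Omega_{ii}/\{\si(n_i-1)\}$. If
$\la_j\ge0$ are the eigenvalues of $2\Omega/\si$, then
$\la:=\max\la_j=\|A\|\le\sqrt2$, and
\begin{equation}\label{G}
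G\stackrel d=\sum_j\{b_jZ_j+\tfrac12\la_j(Z_j^2-1)\}
\end{equation}
with independent standard normals $Z_j$. The $b_j$ are the coordinates, in an
eigenbasis of $\Omega$, of the vector with blocks
$2\Gamma_i'\nu_i/(\si\sqrt{n_i})$. Therefore
$\sum b_j^2\la_j=8\si^{-3}\sum_{i<l}\|\Si_i\nu_i/n_i-\Si_l\nu_l/n_l\|^2$. We also
have $\sum\tr\Omega_{ii}^3\le\tr\Omega^3\le8\sum\tr\Omega_{ii}^3$. So the third
cumulant $\kappa=\sum\la_j^3+3\sum b_j^2\la_j$ of $G$ satisfies
\begin{equation}\label{kappa}
c\gamma\le\kappa\le C\gamma,\qquad
\la^3\le\kappa\le3\la\le C\max_{i:\,\Si_i\ne0}\frac{\|\Si_i\|}{(\tr\Si_i^2)^{1/2}} .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}
For a number $\pi\in(0,1)$ put
\[
\ell=1-\log\pi,\qquad\rho=1+\la\sqrt\ell,\qquad\theta=C_*\sqrt\ell/\rho,
\]
where $C_*$ is a large absolute constant. We say that $\pi$ is \emph{in range} if
it satisfies the restriction in part (i) or (ii) of the theorem. We may then
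assume that $n$ is large and $\ell/n$ is small. Under (E) this follows by taking
$c$ small. Under (M), $J\le1$ implies $\ell\le C\log n$, and bounded $n$ is
absorbed in the constants.

\begin{lemma}\label{haz}
If $\pi=\pi(x)\le1/2$, then $\la\ell\le C(1+|x|)$ and $\ell\le C(1+x^2)$.
Moreover, for $s\ge0$ and $0<\ep\le1$,
\begin{equation}\label{reg}
P(G>x-s)\le C\pi e^{\theta s/2},\qquad P(|G-x|\le\ep/\theta)\le C\ep\pi .
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{G} we may take $\la_1=\la$ and $b_1\ge0$. The terms with $j\ge2$ have
sum greater than $-2$ with probability at least $3/4$. Hence
$\pi(y)\ge\frac34\bP(\{1+2(|y|+2)/\la\}^{1/2})$, which gives
$\la\ell(y)\le C(1+|y|)$ for all $y$.

Let $y_1<y_2<y_3$ be the quantiles of $G$ of orders $1/4$, $3/8$, $1/2$. They lie
in $[-2,2]$, and by (F2) they are at least $c$ apart. By (F1),
$\psi(y)=\Phi^{-1}(P(G\le y))$ is concave. So for almost every $y\ge y_2$,
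\[
\psi'(y)\le\frac{\psi(y)-\psi(y_1)}{y-y_1}
\le\min\Big\{C,\frac{C\sqrt{\ell(y)}}{1+|y|}\Big\}
\le\frac C{1+\la\sqrt{\ell(y)}} .
\]
The normal hazard rate at $\psi(y)$ is at most $C\sqrt{\ell(y)}$. Thus
$\ell(\cdot)$ is locally Lipschitz on $[y_2,\infty)$, with
\[
\ell'(y)\le C\sqrt{\ell(y)}\big/\big(1+\la\sqrt{\ell(y)}\big).
\]
Integration gives $\ell\le C(1+x^2)$. The right side increases with $y$, so for
large $C_*$ we have $\ell'\le\theta/2$ on $[y_2,x]$ and $1/\theta\le y_3-y_2$. As
$\pi(y_2)=5/8$, the first bound in \eqref{reg} follows.

The density $\ell'(y)\pi(y)$ of $G$ is then at most $C\theta\pi$ on
$[x-1/\theta,x]$. The same holds for $y>x$, because there
$\ell'(y)\le\theta\sqrt{\ell(y)/\ell}$ and $\sqrt te^{-t}$ decreases for $t\ge1$.
This gives the second bound.
\end{proof}

In the rest of this subsection, $r=3$ under (E) and $r=\min\{3,1+q/2\}$ under
(M). In the latter case $2<r<q$.

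\begin{lemma}\label{grad}
Let $u=\beta+Ay$, $v_a=A_{\cdot a}y_a$ and $V=\|u\|+\max_a\|v_a\|$, where
$A_{\cdot a}$ is a block column of $A$. Then
\begin{equation}\label{deloc}
\max_a\|u_a\|\le3V/\sqrt n,
\end{equation}
also when $\beta$ is replaced by $0$. If the $y_a$ are independent and regular
and $\pi$ is in range, then for a constant $C_0$,
\[
E[V^r;V>C_0\rho]\le
\begin{cases}C\rho^r\pi&\text{under {\rm(E)}},\\
C\rho^r(\pi+n^{1-q/2})&\text{under {\rm(M)}}.\end{cases}
\]
\end{lemma}

\begin{proof}
For distinct $a,b$ in group $i$, the block $A_{ab}$ is one fixed matrix $B_i$.
We have $u_a-u_b=B_i(y_b-y_a)$ and $\|v_a\|^2\ge(n_i-1)\|B_iy_a\|^2$. Some $b$ in
the group has $\|u_b\|\le\|u\|/\sqrt{n_i}$. This proves \eqref{deloc}.

Assume (E). Put $h=3+\ell$, so that $h^{1/\tau}\le C\sqrt{hn}$. Let $g$ be an
independent standard normal vector, and
$V_0=\|Ag\|+(\sum_a\|A_{\cdot a}g_a\|^2)^{1/2}$. This is a $2\la$-Lipschitz
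function of $g$ with mean at most $2\sqrt2$. Gaussian concentration gives
$\|V_0\|_{L^h}\le C\rho$. Given $g$, (F3) and \eqref{deloc} bound the $L^h$ norm
of $g'Ay=\sum_a(Ag)_a'y_a$ by $C\sqrt h\,V_0$. Given $y$, the same variable is
normal, with $L^h$ norm at least $c\sqrt h\|Ay\|$. Consequently
$E\|Ay\|^h\le(C\rho)^h$.

This bound also applies to $(e_ay_a)$ with independent signs $e_a$, and Jensen's
inequality gives $\max_a\|v_a\|^h\le E_e\|\sum e_av_a\|^h$. Thus
$\|V\|_{L^h}\le C_0\rho/e$ for some $C_0$, and
$E[V^3;V>C_0\rho]\le(C_0\rho)^3e^{-h}\le C\rho^3\pi$.

Assume (M). The block columns of one group have equal Frobenius norms, so
$\|A_{\cdot a}\|_F^2\le2/n$. Minkowski's inequality gives
$\sum E\|v_a\|^q\le K^q\sum\|A_{\cdot a}\|_F^q\le Cn^{1-q/2}$. Since
$E\|Ay\|\le\sqrt2$ and $\|\beta\|\le1$, (F4) and Markov's inequality yield
\[
P(V>t)\le\exp\{-\ell t^2/(27\rho^2)\}+Cn^{1-q/2}t^{-q},\qquad t\ge12 .
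\]
Take $C_0=12$ and integrate, using $r<q$.
\end{proof}

For $0<\ep\le1$ we consider $C^4$ functions $\phi$ such that, for $1\le j\le4$ and
all $w,s$,
\begin{equation}\label{class}
\pi\le\phi\le3,\qquad|\phi^{(j)}|\le C(\theta/\ep)^j\phi,\qquad
\phi(w+s)\le C\phi(w)e^{\min\{\theta|s|,\ell\}} .
\end{equation}

\begin{lemma}\label{comp}
If $\pi$ is in range and \eqref{class} holds, then
$|\log E\phi(W)-\log E\phi(G)|\le C\Delta$, where
\[
\Delta=\begin{cases}\ep^{-3}\ell^{3/2}n^{-1/2}&\text{under {\rm(E)}},\\
\ep^{-3}\ell^{(r+q)/2}n^{1-r/2}+J&\text{under {\rm(M)}}.\end{cases}
\]
\end{lemma}

\begin{proof}
Independently for each $a$, let $y_a=z_a$ with probability $s$ and $y_a=g_a$
otherwise, where the $g_a$ are independent standard normal vectors. The $y_a$ are
regular. Write $\cW(y)=W_a+u_a'y_a$, where $W_a$ and $u_a$ do not involve $y_a$.
The polynomial $H(s)=E\phi(\cW(y))$ has derivative
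\[
H'(s)=\sum_aE\{\phi(W_a+u_a'z_a)-\phi(W_a+u_a'g_a)\}.
\]
Let $d_a$ be the absolute value of the conditional expectation of the $a$-th
difference given $(y_b)_{b\ne a}$, and let $t_a=\theta\|u_a\|$. The first two
moments of $z_a$ and $g_a$ agree, so only the remainder
$R=\phi(w+\xi)-\phi(w)-\phi'(w)\xi-\phi''(w)\xi^2/2$ contributes to $d_a$. Use
Taylor's formula when $|\theta\xi|\le1$, and bound the terms separately
otherwise. This gives
\begin{equation}\label{rem}
|R|\le C\ep^{-3}\phi(w)|\theta\xi|^r+\phi(w+\xi)\,1\{|\theta\xi|>1\}.
\end{equation}
Since $\phi\le3$, we always have $d_a\le C\ep^{-3}t_a^r$. We claim that
\begin{equation}\label{fine}
d_a\le C\phi(W_a)\,t_a^2\Delta/\ell
\quad\text{if}\quad t_a\le t_*:=3C_0C_*\sqrt{\ell/n}.
\end{equation}
Write $\theta\xi=t_a\eta$, with $\eta$ a unit projection of $z_a$ or $g_a$. The
first term of \eqref{rem} is covered by $t_a^r\le t_a^2t_*^{r-2}$. Consider the
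second term. Under (E), with $c$ small in the restriction on $\ell$,
\[
\min\{t_a|\eta|,\ell\}\le(t_*|\eta|)^\tau\ell^{1-\tau}\le\tfrac12(|\eta|/K)^\tau .
\]
So its expectation is at most $C\phi(w)t_a^3$. Under (M), convexity of
$t-q\log t$ gives $e^{\min\{t,\ell\}}\le Ct^qe^\ell\ell^{-q}$ for $t\ge1$. So its
expectation is at most $C\phi(w)t_a^qe^\ell\ell^{-q}\le C\phi(w)t_a^2J/\ell$. This
proves \eqref{fine}.

The event $F_a=\{|u_a'y_a|\le2\|u_a\|\}$ has conditional probability at least
$3/4$ given $(y_b)_{b\ne a}$. Hence $|H'(s)|\le\frac43E\sum_ad_a1_{F_a}$.

On $\{V\le C_0\rho\}$ we have $\sum t_a^2\le C\ell$, and $t_a\le t_*\le1$ by
\eqref{deloc}. If $F_a$ also occurs, then $\phi(W_a)\le C\phi(\cW(y))$. By
\eqref{fine}, this part of the expectation is at most $C\Delta H(s)$.

On $\{V>C_0\rho\}$ we use $\sum d_a\le C\ep^{-3}\theta^rn^{1-r/2}V^r$ and
Lemma \ref{grad}. Under (M) we also use $n^{1-q/2}\le\ell^{q/2}\pi$. This part is
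at most $C\Delta\pi\le C\Delta H(s)$. Therefore
$|\log H(1)-\log H(0)|\le C\Delta$.

Finally, $H(0)=E\phi(G+G_1)$. As $\theta^2/n$ is small, \eqref{split}, (F2) and
Taylor's formula give
\begin{equation}\label{G1}
|E\phi(w+G_1)-\phi(w)|\le C\ep^{-2}\theta^2\phi(w)E[G_1^2e^{\theta|G_1|}]
\le C\ep^{-2}\phi(w)\ell/n .
\end{equation}
Also $E\phi(w+G_1)\ge c\phi(w)$ by \eqref{class}. Hence
$|\log H(0)-\log E\phi(G)|\le C\Delta$.
\end{proof}

Now choose smooth functions $f_\pm$ with $|f_\pm^{(j)}|\le C(\theta/\ep)^j$ for
$j\le4$ and
\[
1\{w>x+\ep/\theta\}\le f_-(w)\le1\{w>x\}\le f_+(w)\le1\{w>x-\ep/\theta\}.
\]
Put $\phi_0(w)=\pi+(1+e^{\theta(x-w)})^{-1}$ and $\phi_\pm=\phi_0+f_\pm$. All three
functions satisfy \eqref{class}, because $\phi_0\ge1/4$ on the supports of
$f_\pm$. By \eqref{reg},
\[
E\phi_0(G)\le\pi+\int_0^\infty\theta e^{-\theta s}P(G>x-s)\,ds\le C\pi,
\qquad|Ef_\pm(G)-\pi|\le C\ep\pi .
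\]
Since $f_\pm=\phi_\pm-\phi_0$, every random variable $Y$ satisfies
\begin{equation}\label{sand}
\left|\frac{P(Y>x)}\pi-1\right|\le C\ep+
C\max_{\phi\in\{\phi_0,\phi_+,\phi_-\}}\left|\frac{E\phi(Y)}{E\phi(G)}-1\right| .
\end{equation}
Take $Y=W$ and apply Lemma \ref{comp}. Under (E), the choice $\ep=(\ell^3/n)^{1/8}$
gives $\Delta=\ep$. Under (M), the choice $\ep=n^{-(r-2)/10}$ gives
$\Delta\le C\ep+J$. This proves Theorem \ref{th1}.\qed

\subsection{Proof of Theorem \ref{th2}}
We first apply Cram\'er's tilting argument to $G$. Suppose for the moment that
$\Var G=1$. In the strip $|\operatorname{Re}h|\le1/(2\la)$ we have
$Ee^{hG}=\exp\{h^2/2+D(h)\}$, where $D(0)=D'(0)=D''(0)=0$ and
\[
D'''(h)=\sum_j\frac{\la_j^3}{(1-h\la_j)^3}+3\sum_j\frac{b_j^2\la_j}{(1-h\la_j)^4}.
\]
Thus $|D'''|\le16\kappa$ in the strip, and $D'''\ge\kappa$ on $[0,1/(2\la)]$.

Let $x\ge0$ and $\kappa(1+x)^3\le c$, so that $\la x\le1/2$. Put
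$d=D'(x)=O(\kappa x^2)$. Under the law with density $e^{xG}/Ee^{xG}$, the
variable $G-x-d$ has characteristic function
$\exp\{-t^2/2+O(\kappa t^2(x+|t|))\}$. Esseen's smoothing inequality with cutoff
$c/\kappa$ bounds its Kolmogorov distance from $N(0,1)$ by $C\kappa(1+x)$. The
function $e^{-xy}1\{y>0\}$ has total variation at most two, so
\[
P(G>x)=e^{-x^2/2+D(x)}\big\{e^{x^2/2-xd}\,\bP(x-d)+O(\kappa(1+x))\big\}.
\]
Here $e^{-xd}\bP(x-d)=\bP(x)(1+O(|d|))$ and $e^{x^2/2}\bP(x)\ge c/(1+x)$. The same
argument applies to $-G$. Hence
\begin{equation}\label{cram}
P(\pm G>x)=\bP(x)\,e^{D(\pm x)}\{1+O(\kappa(1+x)^2)\},
\end{equation}
with $|D(\pm x)|\le C\kappa x^3$ and $D(x)\ge\kappa x^3/6$. In fact
$\Var G=1+O(1/n)$. Since $x_n^2=o(n)$, rescaling adds only a factor $1+o(1)$ to
\eqref{cram} for $x\le x_n+1$.

\emph{Sufficiency.} Let $\gamma x_n^3\to0$. By \eqref{kappa} and \eqref{cram},
$\la x_n\to0$ and $P(\pm G>y)/\bP(y)\to1$ uniformly for $y\le x_n+1$. Fix a sign
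and $\ep$, and put $\pi=P(\pm G>x)$ with $0\le x\le x_n$. Then $\rho\to1$ and
$\sqrt\ell\asymp1+x$. The normal hazard rate is at most $x+2$ on $(-\infty,x+1]$.
So for large $n$, \eqref{reg} holds for $\pm G$, with constants independent of
$\ep$, and hence so does \eqref{sand}. Conditions \eqref{class} are invariant
under reflection, and admissibility gives $\Delta\to0$ uniformly in $x$.
Lemma \ref{comp} now yields $|P(\pm W>x)/\pi-1|\le C\ep+o(1)$ uniformly in $x$.
Let $\ep\to0$.

\emph{Necessity.} Fix $x\ge2$. Then $\pi(x)\le1/4$, and $\pi(x)$ is bounded away
from zero by Lemma \ref{haz}. Theorem \ref{th1} gives $\pi(x)\to\bP(x)$, so
$\limsup\la\le C/x$ by Lemma \ref{haz}. As $x$ is arbitrary, $\la\to0$ and
$\kappa\to0$. Suppose that $\kappa x_n^3\ge\delta$ along a subsequence, with
$\delta>0$ small. Take $x=(\delta/\kappa)^{1/3}\le x_n$. By \eqref{cram},
$\pi(x)/\bP(x)\ge e^{\delta/6}+o(1)$. In particular $\pi(x)\ge\bP(x_n)$, so
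\eqref{ratio} gives $P(W>x)/\bP(x)\ge e^{\delta/6}+o(1)$, a contradiction.\qed

\subsection{Proof of Theorem \ref{th3}}
Let $P^*$ and $E^*$ denote probability and expectation given the data. The main
step is to show that, for any sequence $x$ with
$\pi=\pi(x)\in[\alpha_n/2,2\alpha_n]$,
\begin{equation}\label{boot}
P^*(T_1^*>\si x)/\pi\stackrel P\to1 .
\end{equation}
Assume this for now. Fix $0<\delta<1/2$ and define $x^\pm$ by
$\pi(x^\pm)=(1\pm\delta)\alpha_n$. By \eqref{boot},
$p_n=P(\hat c_1/\si\notin[x^+,x^-])\to0$. The blocks are i.i.d., so
\[
P(\hat c/\si\notin[x^+,x^-])\le2^mp_n^{m/2}=o(e^{-m})=o(\alpha_n).
\]
Therefore $P(W>x^-)-o(\alpha_n)\le P(T>\hat c)\le P(W>x^+)+o(\alpha_n)$. The
theorem follows from \eqref{ratio} on letting $\delta\to0$.

\subsection{Proof of \eqref{boot}}
Let $B$ be the diagonal matrix of the positive $\la_j$, so $\tr B^2\le2$. The
vectors $U_a$ are centered and have the covariance matrix of $(Y_i-Y_l)_{i<l}$.
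In suitable orthonormal coordinates $U_a=(\si B/2)^{1/2}z_a$, where now
$z_1,\dots,z_N$ are i.i.d.\ with identity covariance. By (F3) or Rosenthal's
inequality they are regular, with a larger $K$. We have
\[
T_1^*/\si=\cW^*(e_1z_1,\dots,e_Nz_N),\qquad
\cW^*(y)=\frac1{N-1}\sum_{a<b}y_a'By_b .
\]
Put $L=\ell+\log n$, so that $N\ge cn/L$. From now on $r=4$ under (E) and
$r=\min\{q,4\}$ under (M). Let $\omega=N(L/N)^{r/2}$. Under (E) we have
$L^3=o(n)$ and $L^{1+\tau}\le L^{2-\tau}=o(n^\tau)$. Under (M) we have
$L\le C\log n$. Hence
\begin{equation}\label{om}
\begin{cases}
\omega\to0\ \text{ and }\ L=o(N^\tau)&\text{under (E)},\\
\omega\le Cn^{-c}&\text{under (M)}.
\end{cases}
\end{equation}

Fix $\ep$ and $\phi\in\{\phi_0,\phi_+,\phi_-\}$; constants may now depend on
$\ep$. With independent standard normal vectors $g_b$, define
\[
M_a=E^*\phi\big(\cW^*(e_1z_1,\dots,e_az_a,g_{a+1},\dots,g_N)\big).
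\]
As in \eqref{split}, $\cW^*(g)$ is distributed as $G$ plus an independent centered
Gaussian quadratic form of variance at most $1/(N-1)$. The argument of \eqref{G1}
gives $M_0/E\phi(G)\to1$. By \eqref{sand}, applied given the data, it suffices to
show that $M_N/M_0\to1$ in probability.

At step $a$, put $y_b=e_bz_b$ for $b<a$, $y_a=0$, and $y_b=g_b$ for $b>a$. Let
$W_a=\cW^*(y)$ and $u_a=B\sum_by_b/(N-1)$. For a vector $v$ define
\[
1+\zeta_a(v)=\frac{E^*\{\phi(W_a+u_a'v)+\phi(W_a-u_a'v)\}}{2E^*\phi(W_a)} .
\]
The function $\zeta_a$ depends only on $z_1,\dots,z_{a-1}$. A bar will denote the
average over a standard normal $v$. Then
\begin{equation}\label{prod}
\frac{M_N}{M_0}=\prod_{a=1}^N\frac{1+\zeta_a(z_a)}{1+\bar\zeta_a}.
\end{equation}
Let $t_*=C_1\sqrt{L/N}$ with $C_1$ large, and $\chi_a=1\{\theta\|u_a\|\le t_*\}$.
Writing $\xi=u_a'v$, put
\begin{align*}
\zeta_{a1}(v)&=E^*[\chi_a\phi''(W_a)\xi^2]\big/\{2E^*\phi(W_a)\},\\
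\zeta_{a2}(v)&=E^*\big[\chi_a\phi(W_a)|\theta\xi|^r
e^{\min\{|\theta\xi|,C_1\sqrt L\}}\big]\big/E^*\phi(W_a),\\
\zeta_{a3}(v)&=\pi^{-1}P^*\big(\chi_a=0\text{ or }|\theta\xi|>C_1\sqrt L\big).
\end{align*}
The odd terms of Taylor's formula cancel in $\zeta_a$. Expanding to fourth order
when $|\theta\xi|\le1$, and using \eqref{class} otherwise, we obtain
$|\zeta_a-\zeta_{a1}|\le C(\zeta_{a2}+\zeta_{a3})$. We treat the three terms in
turn.

\emph{The first term.} Given $z_1,\dots,z_{a-1}$, the variable $\zeta_{a1}(z_a)$
has mean $\bar\zeta_{a1}$. By Jensen's inequality its absolute moment of order
$r/2$ is at most $Ct_*^r$. Since $Nt_*^r\le C\omega$ and $1<r/2\le2$, these moment
bounds and (F6) give
\[
\sum_a\{\zeta_{a1}(z_a)-\bar\zeta_{a1}\}\stackrel P\to0,\qquad
\sum_a\{\zeta_{a1}(z_a)^2+\bar\zeta_{a1}^{\,2}\}\stackrel P\to0 .
\]

\emph{The second term.} On $\{\chi_a=1\}$ we have $|\theta\xi|\le t_*|\eta|$, with
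$\eta$ a unit projection of $v$. Under (E), the exponent in $\zeta_{a2}$ is at
most $C_1L^{1/2}N^{-\tau/2}|\eta|^\tau=o(1)|\eta|^\tau$. So
$E\sum_a\{\zeta_{a2}(z_a)+\bar\zeta_{a2}\}\le C\omega$. Under (M), the same
expectation is at most $C\omega e^{C\sqrt{\log n}}$. Both bounds tend to zero by
\eqref{om}.

\emph{The third term.} Let $\hat B=N^{-1}\sum_bBz_bz_b'B$ and $\Xi_a=E^*u_au_a'$.
Then $\Xi_a$ is independent of $z_a$, and $\Xi_a\preceq CN^{-1}(\hat B+B^2)$.
Consider the event
\[
\mathcal A=\big\{\tr\hat B\le3,\ \ \|\hat B-B^2\|_F\le1/L,\ \
\max_az_a'\Xi_az_a\le1/L\big\}.
\]
Minkowski's inequality gives $\|z_a'\Lambda z_a\|_{L^{r/2}}\le C\tr\Lambda$ for
every fixed $\Lambda\succeq0$. Together with (F6), this yields
\[
E\|\hat B-B^2\|_F^{r/2}+E|\tr\hat B-\tr B^2|^{r/2}
+\sum_aE(z_a'\Xi_az_a)^{r/2}\le CN^{1-r/2}.
\]
Hence $P(\mathcal A^c)\le C\omega\to0$. On $\mathcal A$ we have
$\tr\Xi_a\le C/N$ and $\|\Xi_a\|\le C(\la^2+1/L)/N$. Apply (F5) to $u_a$ and to
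$u_a'z_a$. With $P^*$-probability at least $1-2e^{-3L}$,
\[
\|u_a\|\le C(1+\la\sqrt L)/\sqrt N\qquad\text{and}\qquad|u_a'z_a|\le4 .
\]
Since $\theta\le C_*\sqrt L$ and $\theta\la\le C_*$, a large $C_1$ gives
$\zeta_{a3}(z_a)\le2e^{-3L}/\pi$ on $\mathcal A$. For standard normal $v$, the
event $\{\chi_a=1,\ |\theta\xi|>C_1\sqrt L\}$ has probability at most
$2e^{-N/2}\le2e^{-3L}$. Therefore, on $\mathcal A$,
\[
\sum_a\{\zeta_{a3}(z_a)+\bar\zeta_{a3}\}\le CNe^{-3L}/\pi\le Cn^{-2}.
\]

Combining the three estimates, both $\sum_a\{\zeta_a(z_a)-\bar\zeta_a\}$ and
$\sum_a\{\zeta_a(z_a)^2+\bar\zeta_a^{\,2}\}$ tend to zero in probability. Taking
logarithms in \eqref{prod} gives $M_N/M_0\to1$ in probability. This proves
\eqref{boot}, and with it Theorem \ref{th3}.\qed

\end{document}
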